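# Strong convergence of the gradient-projection algorithm without regularization: an exact criterion for entire objectives on convex sets with relative interior

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization is added to the gradient-projection algorithm because the algorithm may converge only weakly. We determine when this can happen for entire objective functions. Let $C$ be an infinite-dimensional closed convex subset of a Hilbert space, with nonempty interior relative to its closed affine hull, and let $\omega\ge1$ be continuous, nondecreasing and unbounded. Consider the convex entire functions that attain their minimum on $C$ and have Taylor majorant $O(r^{\omega(r)})$. We prove that the algorithm, with a constant step in the usual range, converges strongly for all of them if and only if $C$ has the Kadec property and
$$\int_1^\infty\frac{dr}{r\,\omega(r)^{1/3}}=\infty .$$
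Thus, on a ball or on the whole space, growth $\exp((\log r)^4)$ guarantees strong convergence and growth $\exp((\log r)^{4+\varepsilon})$ does not. On a half-space, no unbounded $\omega$ guarantees it. The same criterion governs the CQ algorithm for split feasibility problems whose target set is given by one strictly feasible entire convex inequality.

**MSC:** 47H09; 47J25; 46G20; 90C25

**Keywords:** gradient-projection algorithm; constrained convex minimization; strong convergence; entire function; Kadec property; split feasibility problem

## 1 Introduction

The gradient-projection algorithm [1] minimizes a smooth convex function $f$ over a closed convex subset $C$ of a real Hilbert space $H$. It includes the CQ algorithm for the split feasibility problem [2, 3]. When a minimizer exists and the step is suitably chosen, its iterates converge weakly. They need not converge strongly. Counterexamples were found by Baillon [4] for gradient flows and by Hundal [5] for alternating projections, and Xu [6] transferred the latter to gradient projection. For further developments see [7] and the recent papers [8–10].

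This failure motivates modifications of the algorithm. Tian [11] combined Tikhonov regularization with a viscosity term and obtained strong convergence for objectives with an inverse strongly monotone gradient. It is then natural to ask for which problems such a modification is needed.

On the other hand, unmodified methods do converge strongly in some cases. Bruck [12] proved this for gradient flows of even convex functions, and Gripenberg [13] weakened the evenness assumption. There are also positive results for affinely constrained quadratic problems [14] and for some problems in Hilbert lattices [15]. Analyticity is another natural candidate. In finite dimensions it forces bounded descent sequences to converge even without convexity [16], while Simon's infinite-dimensional theory [17] relies on ellipticity and compactness. We know of no earlier convex counterexample with an analytic objective.

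The aim of this paper is to settle the question for entire objectives and infinite-dimensional constraint sets with nonempty relative interior. Analyticity turns out to be insufficient. For every growth class $O(r^{\omega(r)})$ with $\omega$ unbounded, Theorem 3.2 gives a necessary and sufficient condition for strong convergence. The condition splits into a geometric property of $C$ and an integral test on $\omega$. Theorem 4.1 is the corresponding result for the CQ algorithm. We do not treat sets with empty relative interior, and for bounded $\omega$ (polynomials) we claim only sufficiency.

We borrow two ideas: reflection through a minimizer, from [12], and a chain of quarter circles in successive coordinate planes, from [4, 5]. The exponent $1/3$ comes from combining each of them with the behavior of Chebyshev polynomials near an endpoint.

## 2 Preliminaries

In what follows, $C$ is a nonempty closed convex subset of $H$, $P_C$ is the metric projection onto it, and $\rightharpoonup$ denotes weak convergence. We write $V$ for the closed linear span of $C-C$, and $\operatorname{ri}C$ for the interior of $C$ relative to its closed affine hull $C+V$. The set $C$ is infinite-dimensional if $V$ is. A mapping $B$ is $\frac1L$-ism on a set $D$ if $\|Bx-By\|^2\le L\langle Bx-By,x-y\rangle$ for $x,y\in D$.

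**Definition 2.1** A closed convex set $C$ with $\operatorname{ri}C\ne\emptyset$ has the *Kadec property* if every sequence in $C$ that converges weakly to a point of $C\setminus\operatorname{ri}C$ converges strongly.

Closed affine subspaces, including $H$, and closed balls have this property. A half-space of an infinite-dimensional space does not.

**Definition 2.2** A function $f:H\to\mathbb R$ is *entire* if $f(x)=\sum_{n\ge0}A_n(x,\dots,x)$, where the $A_n$ are bounded symmetric $n$-linear forms and the *Taylor majorant*
$$M_f(r)=\sum_{n\ge0}\|A_n\|r^n$$
is finite for all $r>0$. A *gauge* is a continuous nondecreasing function $\omega:[1,\infty)\to[1,\infty)$. The class $\mathcal E_\omega$ consists of the entire functions with $M_f(r)=O(r^{\omega(r)})$ as $r\to\infty$.

Majorants are countably subadditive and submultiplicative. For a bounded linear operator $A$, the majorant of $x\mapsto f(Ax+q)$ is at most $M_f(\|q\|+\|A\|r)$. All derivatives of an entire function are bounded on bounded sets.

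If $f$ is convex and $\|\nabla^2f\|\le L$ on a convex set $D$, then $\nabla f$ is $\frac1L$-ism on $D$. Indeed, $\nabla f(x)-\nabla f(y)=B(x-y)$, where the averaged Hessian $B$ satisfies $0\le B\le LI$ and hence $B^2\le LB$.

Our integral test is
$$\int_1^\infty\frac{dr}{r\,\omega(r)^{1/3}}=\infty. \tag{1}$$
The function $\Phi(s)=s\,\omega(e^s)$ is an increasing bijection of $[0,\infty)$. Let $\sigma$ be its inverse, and put
$$N(t)=\frac{t}{\sigma(t)}=\omega(e^{\sigma(t)}),\qquad t>0.$$

**Lemma 2.1** *Let $\omega$ be a gauge.*

(i) *$N\ge1$ is nondecreasing, and $N(t)/t$ is nonincreasing.*

(ii) *$r^{N(t)}\le e^t\,r^{\omega(r)}$ for $r\ge1$ and $t>0$.*

(iii) *Condition (1) holds if and only if $\sum_{k\ge1}N(k)^{-4/3}=\infty$.*

*Proof* Part (i) follows from the two formulas for $N$. If $\log r\le\sigma(t)$, then $r^{N(t)}\le e^t$; otherwise $N(t)\le\omega(r)$. This gives (ii). By Fubini's theorem,
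$$\int_1^\infty N(t)^{-4/3}dt=\frac43\int_1^\infty t^{-4/3}\int_0^{\sigma(t)}s^{1/3}\,ds\,dt=4\int_0^\infty\Big(\frac{s}{\max\{1,\Phi(s)\}}\Big)^{1/3}ds .$$
For large $s$ the last integrand is $\omega(e^s)^{-1/3}$, which proves (iii). □

**Lemma 2.2** [18, Chapter 5] *Let $E\subset H$ be nonempty, and suppose that $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in E$. If all weak cluster points of $\{x_n\}$ lie in $E$, then $\{x_n\}$ converges weakly. If $E$ has an interior point, then $\{x_n\}$ converges strongly.*

**Lemma 2.3** [19] *The Chebyshev polynomial $T_m$ has all its zeros in $(-1,1)$, satisfies $|T_m|\le1$ on $[-1,1]$, and obeys*
$$\tfrac12\big(t+\sqrt{t^2-1}\big)^m\le T_m(t)\le\big(t+\sqrt{t^2-1}\big)^m,\qquad t\ge1 .$$
*If $P$ is a polynomial of degree at most $m$ with $|P|\le1$ on $[0,1]$, then $|P(-\eta)|\le T_m(1+2\eta)\le e^{2m\sqrt\eta}$ for $\eta\ge0$.*

The next lemma, a classical truncation argument in the manner of Bernstein, propagates smallness beyond the end of a segment.

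**Lemma 2.4** *Let $G\in\mathcal E_\omega$, $q\in H$, $R>0$ and $\theta\ge1$. For all sufficiently large $k$ the following holds. If $\|v\|\le R$ and $|G(q+\lambda v)|\le\theta e^{-k}$ for $0\le\lambda\le1$, then*
$$|G(q-\eta v)|\le3\theta\exp\big(-k+10N(k)\sqrt\eta\big),\qquad 0\le\eta\le1 .$$

*Proof* Write $G(q+\lambda v)=\sum c_n\lambda^n$ and $s=\sigma(k)$. For large $k$ we have $\|q\|+Re^{s/2}\le e^s$, so
$$\sum_n|c_n|e^{ns/2}\le M_G(e^s)\le Ke^k,$$
with $K$ depending only on $G$ and $\omega$. Let $m=\lfloor5N(k)\rfloor$. Since $sN(k)=k$, we get $\sum_{n>m}|c_n|\le Ke^{-3k/2}\le e^{-k}$ for large $k$. Hence $\sum_{n\le m}c_n\lambda^n$ has modulus at most $2\theta e^{-k}$ on $[0,1]$. Apply Lemma 2.3 and add back the tail. □

The counterexample will use convex polynomials that are nearly extremal for this propagation.

**Lemma 2.5** *For each integer $n\ge8$ there is a convex polynomial $\psi_n\ge0$ on $\mathbb R$, with nonnegative coefficients and $\psi_n(0)=0$, such that*
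$$\psi_n\le2\ \text{ on }[-2,0],\qquad \psi_n(1/n)>64\cdot8^n,\qquad \psi_n(t)\le(4t)^{7n^{3/2}}\ \text{ for }t\ge1 .$$

*Proof* Let $m=\lceil3n^{3/2}\rceil$ and
$$\psi_n(t)=\int_0^t(t-s)\,T_m(1+s)^2\,ds .$$
Then $\psi_n''\ge0$ and $\psi_n(0)=\psi_n'(0)=0$. The coefficients are nonnegative because the zeros of $T_m(1+s)$ are negative. On $[-2,0]$ we have $\psi_n(t)\le t^2/2\le2$.

Since $1+u\ge2^u$ on $[0,1]$, we have $T_m(1+s)\ge\frac12(1+n^{-1/2})^m\ge\frac128^n$ for $s\ge1/(2n)$. Therefore $\psi_n(1/n)\ge64^n/(32n^2)>64\cdot8^n$.

Finally, $\psi_n(t)\le t^2(2+2t)^{2m}\le(4t)^{2m+2}$ for $t\ge1$, and $2m+2\le7n^{3/2}$. □

## 3 Main results

Let $f:H\to\mathbb R$ be convex and Fréchet differentiable, and suppose that the problem
$$\min_{x\in C}f(x) \tag{2}$$
has a nonempty solution set $S$. Put $F=f-\min_Cf$. Starting from $x_0\in C$, the gradient-projection algorithm is
$$x_{n+1}=P_C\big(x_n-\gamma\nabla f(x_n)\big),\qquad n\ge0. \tag{3}$$

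The gradient of an entire function need not be globally Lipschitz, so we use the standard step size condition in local form. We call $\gamma>0$ *admissible* if there are $p\in S$ and $L\in(0,2/\gamma)$ such that $\nabla f$ is $\frac1L$-ism on
$$D=\{x\in C:\|x-p\|\le\|x_0-p\|\}.$$
This includes the assumption of [11]. If $f$ is entire, every sufficiently small $\gamma$ is admissible.

### 3.1 Convergence of the gradient-projection algorithm

We first record the standard estimates. Write $\Delta_n=x_n-x_{n+1}$ and $\kappa=1-\gamma L/2>0$.

**Proposition 3.1** *Let $\gamma$ be admissible. Then $x_n\rightharpoonup x^*$ for some $x^*\in S$, the sequences $\|x_n-x^*\|$ and $F(x_n)$ are nonincreasing, and*
$$\langle\Delta_n,z-x_n\rangle+\kappa\|\Delta_n\|^2\le\gamma\big(F(z)-F(x_{n+1})\big),\qquad z\in C. \tag{4}$$
*Moreover, the sequences $\langle\Delta_n,x_n-x^*\rangle$ and $F(x_n)$ are nonnegative and summable.*

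*Proof* The mapping $P_C(I-\gamma\nabla f)$ is nonexpansive on $D$ and fixes each point of $S$. Hence the iterates stay in $D$, and $\|x_n-q\|$ is nonincreasing for $q\in S\cap D$. The projection inequality, convexity and the Lipschitz continuity of $\nabla f$ on $D$ give
$$\langle\Delta_n,z-x_{n+1}\rangle\le\gamma\langle\nabla f(x_n),z-x_{n+1}\rangle\le\gamma\big(F(z)-F(x_{n+1})\big)+\tfrac{\gamma L}2\|\Delta_n\|^2 ,$$
which is (4).

Taking $z=x_n$ shows that $F(x_n)$ is nonincreasing and $\sum\|\Delta_n\|^2<\infty$. Taking $z=q\in S\cap D$ gives
$$0\le\gamma F(x_{n+1})\le\langle\Delta_n,x_n-q\rangle=\tfrac12\big(\|x_n-q\|^2-\|x_{n+1}-q\|^2+\|\Delta_n\|^2\big),$$
and the right side is summable. Thus $F(x_n)\to0$, all weak cluster points lie in $S\cap D$, and Lemma 2.2 applies. □

With a view to Section 4, the main estimate assumes only that $F$ is comparable to an entire function.

**Proposition 3.2** *Let $\gamma$ be admissible, and suppose that $x^*\in\operatorname{ri}C$. Let $\omega$ satisfy (1). Suppose that there is $G\in\mathcal E_\omega$ such that, on each bounded subset of $C$, we have $\theta^{-1}F\le G\le\theta F$ for some $\theta\ge1$. Then $x_n\to x^*$ strongly.*

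*Proof* We may assume that $F(x_n)>0$ for all $n$, since otherwise the sequence is eventually constant. For $j\ge1$, let $t_j$ be the first index with $F(x_{t_j})\le e^{-j}$. Then $t_j\to\infty$. Put
$$X_j=x_{t_j}-x^*,\qquad I_j=\{n:t_j\le n<t_{j+1}\},\qquad \delta_j=\sum_{n\in I_j}\big(\langle\Delta_n,x_n-x^*\rangle+\gamma F(x_n)\big).$$
Some of the sets $I_j$ may be empty. We have $\sum\delta_j<\infty$, and $F(x_n)>e^{-j-1}$ for $n\in I_j$.

(1°) *Neighboring levels.* By the Cauchy–Schwarz inequality and (4) with $z=x_n$,
$$\|X_j-X_{j+1}\|^2\le|I_j|\sum_{n\in I_j}\|\Delta_n\|^2\le\frac\gamma\kappa|I_j|e^{-j}\le\frac e\kappa\,\delta_j. \tag{5}$$
The identity in the proof of Proposition 3.1 also gives
$$\|X_j\|^2-\|X_{j+1}\|^2\le2\delta_j. \tag{6}$$

(2°) *Distant levels.* Since $x^*\in\operatorname{ri}C$, there is $c\in(0,1]$ such that $x^*+\lambda X_k\in C$ for all $k$ and all $\lambda\in[-c,1]$. Fix $\theta$ for the bounded set formed by these points. By convexity, $0\le F(x^*+\lambda X_k)\le e^{-k}$ for $\lambda\in[0,1]$. Lemma 2.4 therefore gives, for large $k$,
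$$F(x^*-\eta X_k)\le3\theta^2\exp\big(-k+10N(k)\sqrt\eta\big),\qquad0\le\eta\le c .$$
Choose $a\ge1$ with $3\theta^2e^{-a/2}\le e^{-1}$. For $k-j\ge a$, put
$$\eta=\min\Big\{c,\frac{(k-j)^2}{400N(k)^2}\Big\},\qquad z=x^*-\eta X_k .$$
Then $F(z)\le e^{-j-1}<F(x_n)$ for $n\in I_j$. By (4),
$$-\eta\langle\Delta_n,X_k\rangle\le\langle\Delta_n,x_n-x^*\rangle+\gamma F(x_n).$$
Summing over $I_j$, we obtain
$$-\langle X_j-X_{j+1},X_k\rangle\le\delta_j\Big(\frac1c+\frac{400N(k)^2}{(k-j)^2}\Big). \tag{7}$$

(3°) *Combining the estimates.* Put $m_k=N(k)^{2/3}$, $h=k-\lceil am_k\rceil$ and
$$E_k=\sum_{1\le j<k}\delta_j\,\frac{m_k^3}{m_k^2+(k-j)^2}.$$
By Lemma 2.1(i), $m_k\le m_1k^{2/3}$, so $h\to\infty$ as $k\to\infty$. For fixed $i$ and large $k$,
$$\|X_i-X_k\|^2=\|X_i\|^2-\|X_h\|^2+\|X_h-X_k\|^2-2\sum_{i\le j<h}\langle X_j-X_{j+1},X_k\rangle .$$
Estimate the first difference by (6). Estimate the last sum by (7), noting that $k-j>am_k$ there. Since $k-h\le(a+1)m_k$, inequality (5) gives
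$$\|X_h-X_k\|^2\le\frac e\kappa(k-h)\sum_{h\le j<k}\delta_j\le\frac e\kappa(a+1)\big(1+(a+1)^2\big)E_k .$$
Hence, with $K$ independent of $i$ and $k$,
$$\|X_i-X_k\|^2\le K\Big(\sum_{j\ge i}\delta_j+E_k\Big). \tag{8}$$

(4°) *We show that $\liminf E_k=0$.* For $j<k\le2j$ we have $m_j\le m_k\le2m_j$. For $k>2j$ we have $k-j>k/2$. Therefore
$$\sum_{k>j}\frac{m_k}{m_k^2+(k-j)^2}\le\sum_{u\ge1}\frac{2m_j}{m_j^2+u^2}+4m_1\sum_{k\ge1}k^{-4/3}.$$
The first sum on the right is at most $\pi$, so this bound is uniform in $j$. It follows that $\sum_kE_k/m_k^2<\infty$. But $\sum_k1/m_k^2=\infty$ by (1) and Lemma 2.1(iii). Thus $\liminf E_k=0$.

Since $X_k\rightharpoonup0$, (8) and the weak lower semicontinuity of the norm give $\|X_i\|^2\le K\sum_{j\ge i}\delta_j\to0$. As $\|x_n-x^*\|$ is nonincreasing, $x_n\to x^*$. □

**Theorem 3.1** *Assume that $\operatorname{ri}C\neq\emptyset$, that $C$ has the Kadec property, and that the gauge $\omega$ satisfies (1). Let $f\in\mathcal E_\omega$ be convex with $S\ne\emptyset$. Then (3) converges strongly to a solution of (2), for every $x_0\in C$ and every admissible $\gamma$.*

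*Proof* If $x^*\notin\operatorname{ri}C$, use the Kadec property. Otherwise apply Proposition 3.2 with $G=F$. □

**Remark 3.1** If $C$ is affine, the limit is $P_Sx_0$. Indeed, $S$ is then affine by analyticity. The gradient inequality, applied along the lines in $S$, shows that every gradient of $f$, and hence every $\Delta_n$, is orthogonal to $S-S$. Starting from $x_0=P_C0$, the unmodified algorithm therefore finds the minimum-norm solution, as Tikhonov regularization does.

### 3.2 Failure of strong convergence

Throughout this subsection, $C$ is infinite-dimensional, $\operatorname{ri}C\ne\emptyset$, and $\omega$ is unbounded.

We may translate and dilate $C$ freely. To see this, let $\omega_1(r)=\max\{1,\omega(\sqrt r)/2\}$. This gauge is unbounded, and it satisfies (1) exactly when $\omega$ does. If $f\in\mathcal E_{\omega_1}$, then $x\mapsto f((x-q)/\rho)$ belongs to $\mathcal E_\omega$, since its majorant is at most $M_f(r^2)$ for large $r$. So an example built for $\omega_1$ on a normalized copy of $C$ yields one for $\omega$ on $C$.

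Suppose that $0\in C$ and $f\ge0=f(0)$. We call a sequence $\{w_n\}\subset C$ *$f$-descending* if $f(w_n)\to0$ and
$$\|w_{n+1}-z\|\le\|w_n-z\|\quad\text{whenever }z\in C\text{ and }2f(z)\le f(w_n). \tag{9}$$

Both constructions use the following points. Let $\{e_k\}_{k\ge0}$ be orthonormal, let $n_k$ be positive integers, let $J_0\ge0$ be an integer, and put $J_{k+1}=J_k+n_k$. For $J_k\le j<J_{k+1}$, set
$$k(j)=k,\qquad\nu_j=n_k,\qquad\varphi_j=\frac{\pi(j-J_k)}{2n_k},$$
$$u_j=\cos\varphi_j\,e_k+\sin\varphi_j\,e_{k+1},\qquad b_j=\sin\varphi_j\,e_k-\cos\varphi_j\,e_{k+1}.$$
The inner product $\langle b_i,u_j\rangle$ equals $\sin\varphi_i\sin\varphi_j$, $\sin(\varphi_i-\varphi_j)$ or $-\cos\varphi_i\cos\varphi_j$ according as $k(j)-k(i)$ is $-1$, $0$ or $1$. Otherwise it is zero. In particular,
$$\langle b_i,u_j\rangle\le\frac{2(i-j)^+}{\nu_i},\qquad\text{and}\qquad\langle b_i,u_j\rangle=0\ \text{ if }k(j)\ge k(i)+2. \tag{10}$$

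**Proposition 3.3** *Suppose that $0\in C$ and $f\ge0=f(0)$. Let $z_j=u_j+v_j\in C$ and $\lambda_j>0$, for $j\ge J_0$, satisfy:*

(a) *$\sum_k1/n_k\le\frac1{200}$ and $\|v_{J_0}\|+\sum_j\|v_j-v_{j+1}\|\le\frac1{200}$;*

(b) *$2f(z_j)\le\lambda_j$;*

(c) *if $w\in C$, $\|w\|\le2$ and $f(w)\le\lambda_j$, then $\langle b_j,w\rangle\le10/\nu_j$.*

*Then $\|z_{J_0}\|\le2$, and no $f$-descending sequence with $w_0=z_{J_0}$ converges strongly.*

*Proof* Put $\varepsilon=1/200$. By (a), $\|v_j\|\le\varepsilon$. By (9) with $z=0$, $\|w_n\|\le\|z_{J_0}\|\le2$.

Put $t_{J_0-1}=0$, and let $t_j$ be the first index $n\ge t_{j-1}$ with $f(w_n)\le\lambda_j$. Consider
$$\Psi_j(w)=\|z_j\|^2-\|w-z_j\|^2=2\langle w,z_j\rangle-\|w\|^2 .$$
By (b) and (9), $\Psi_j(w_{t_j})\ge\Psi_j(w_{t_{j-1}})$.

With $\vartheta=\pi/(2\nu_j)\le2/\nu_j$ we have $u_j-u_{j+1}=\sin\vartheta\,b_j+(1-\cos\vartheta)u_j$. By (c),
$$\Psi_j(w_{t_j})-\Psi_{j+1}(w_{t_j})=2\langle z_j-z_{j+1},w_{t_j}\rangle\le\frac{48}{\nu_j^2}+4\|v_j-v_{j+1}\| .$$
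Since $\sum_j\nu_j^{-2}=\sum_k1/n_k$, these losses add up to at most $52\varepsilon$. Initially, $\Psi_{J_0}(w_0)=\|z_{J_0}\|^2\ge1-2\varepsilon$. Hence, for every $j$,
$$2\langle w_{t_j},u_j\rangle\ge\Psi_j(w_{t_j})-4\varepsilon\ge1-58\varepsilon>\tfrac12 .$$
Taking $j=J_k$ gives $\sup_n\langle w_n,e_k\rangle\ge1/4$ for every $k$. So $\{w_n\}$ is not relatively compact. □

The first construction shows that the integral test is sharp.

**Proposition 3.4** *Suppose that (1) fails. After a translation and dilation of $C$, the hypotheses of Proposition 3.3 can be met with a convex $f\in\mathcal E_\omega$.*

*Proof* We may assume that $C$ contains the closed ball of radius $2$ about $0$ in $V$.

(1°) *The integers $n_k$.* Put $N_*(t)=\min\{N(t),t^{4/5}\}$. By Lemma 2.1, $N_*$ is nondecreasing, $N_*(2t)\le2N_*(t)$, and $\sum_jN_*(j)^{-4/3}<\infty$. Take $J_0$ large. Recursively, let $n_k$ be the largest power of $2$ with
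$$28\,n_k^{3/2}\le N_*(J_k).$$
Then $8\le n_k\le J_k$. Hence $J_{k+1}\le2J_k$, and so $n_k\le n_{k+1}\le2n_k$. Moreover,
$$28\,\nu_j^{3/2}\le N_*(j)\le56\,(2\nu_j)^{3/2}. \tag{11}$$
Thus $\sum_k1/n_k=\sum_{j\ge J_0}\nu_j^{-2}\le1/200$ if $J_0$ is large enough.

(2°) *The function.* Choose an orthonormal system in $V$ consisting of vectors $e_k$ $(k\ge0)$ and $e_i'$ $(i\ge J_0)$. Define
$$f(w)=\sum_{i\ge J_0}2^{-i}\Big[\big(\nu_i\,i^2\langle e_i',w\rangle\big)^2+8^{-\nu_i}\,\psi_{\nu_i}\big(\langle b_i-i^2e_i',w\rangle\big)\Big]. \tag{12}$$
Every term is convex, nonnegative and zero at the origin. For $r\ge1$, Lemma 2.5, (11) and Lemma 2.1(ii) bound the majorant of $\psi_{\nu_i}(\langle b_i-i^2e_i',\cdot\rangle)$ by
$$\psi_{\nu_i}(2i^2r)\le(8i^2r)^{N_*(i)/4}\le(8i^2)^{i^{4/5}}e^{i/4}\,r^{\omega(r)/4}.$$
Since $e^{1/4}<2$ and $\nu_i\le i$, summation gives $M_f(r)=O(r^2+r^{\omega(r)/4})$. Hence $f\in\mathcal E_\omega$.

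(3°) *Conditions (a) and (b).* Put
$$s_{ij}=\min\Big\{1,\frac{2(i-j)^+}{\nu_i}\Big\},\qquad v_j=\sum_{i\ge J_0}\frac{s_{ij}}{i^2}\,e_i',\qquad\lambda_j=64\cdot2^{-j}.$$
As $s_{ij}$ is nonincreasing in $j$,
$$\|v_{J_0}\|+\sum_j\|v_j-v_{j+1}\|\le2\sum_{i\ge J_0}i^{-2}.$$
So (a) holds for large $J_0$, and $z_j=u_j+v_j\in C$.

The quadratic terms of $f(z_j)$ add up to at most
$$4\sum_{i>j}2^{-i}(i-j)^2=24\cdot2^{-j}.$$
By (10), the argument $\langle b_i-i^2e_i',z_j\rangle=\langle b_i,u_j\rangle-s_{ij}$ lies in $[-2,0]$, and it vanishes if $k(i)\le k(j)-2$. For all other $i$,
$$i+3\nu_i\ge J_{k(i)+2}>j .$$
The integers $i+3\nu_i$ are distinct, and $\psi_{\nu_i}\le2$ on $[-2,0]$. The remaining terms of $f(z_j)$ therefore add up to at most $2\cdot2^{-j}$. Thus $2f(z_j)\le52\cdot2^{-j}\le\lambda_j$.

(4°) *Condition (c).* If $f(w)\le\lambda_j$, the $j$th term of (12) gives
$$j^2|\langle e_j',w\rangle|\le8/\nu_j,\qquad\psi_{\nu_j}\big(\langle b_j-j^2e_j',w\rangle\big)\le64\cdot8^{\nu_j}<\psi_{\nu_j}(1/\nu_j).$$
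Since $\psi_{\nu_j}$ is nondecreasing on $[0,\infty)$, we get $\langle b_j,w\rangle\le9/\nu_j$. □

The second construction uses a supporting hyperplane of $C$ to make the polynomial terms vanish exactly at all later stages. Their weights can then be as small as we wish.

**Proposition 3.5** *Suppose that $C$ does not have the Kadec property. After a translation and dilation of $C$, the hypotheses of Proposition 3.3 can be met with a convex $f\in\mathcal E_\omega$.*

*Proof* (1°) *Normalization.* We may assume that $0\in C\setminus\operatorname{ri}C$ and that some sequence in $C$ tends to $0$ weakly but not strongly. Pass to a subsequence, shrink its terms toward $0$, and dilate. We then have a weakly null sequence in $C$ all of whose terms have norm $4$. Projecting its terms onto the orthogonal complement of a finite-dimensional subspace and normalizing, we obtain:

$(*)$ For every finite-dimensional $E\subset V$ there are unit vectors $v\in V\cap E^\perp$ with $\operatorname{dist}(4v,C)$ arbitrarily small.

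Fix $o\in\operatorname{ri}C$ and $\varrho>0$ such that $C$ contains the closed ball of radius $\varrho$ about $o$ in $V$. By separation there is $\xi\in V$ with $\langle\xi,o\rangle=1$ and $\langle\xi,w\rangle\ge0$ on $C$.

(2°) *The points $z_j$.* Let $J_0=0$, $n_k=400\cdot2^k$ and $\rho_l=2^{-l}/1600$. For an orthonormal system consisting of vectors $e_k$ and $e_l'$ $(k,l\ge0)$, put
$$h_l=e_{2l+2}-\rho_l^{-1}e_l',\qquad a_l=c_lh_l+c_{l+1}(e_{2l}+e_{2l+1}+e_{2l+2}),\qquad\zeta_l=\frac1{c_l}\sum_{m\ge l}a_m-h_l .$$
Here the numbers $c_l>0$ are chosen so small, and so rapidly decreasing, that
$$4(1+\|o\|)\sum_l\|a_l\|\le\frac1{400},\qquad\|\zeta_l\|\le\frac1{n_{2l+1}}. \tag{13}$$
This is possible because $c_l\zeta_l$ involves only the $c_m$ with $m>l$. These norms do not depend on the orthonormal system. By $(*)$, we can now choose the system in $V$, orthogonal to $\xi$ and $o$, so that
$$\operatorname{dist}(4v,C)\le\varrho\,c_{l+1}\quad\text{for }v\in\{e_{2l},e_{2l+1},e_{2l+2},e_l'\}. \tag{14}$$

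Let $R_l$ be the finite set of indices $j$ with $k(j)\in\{2l,2l+1\}$. For $j\in R_l$, define
$$y_j=\begin{cases}u_j,&k(j)=2l,\\ u_j+\rho_l\sin\varphi_j\,e_l',&k(j)=2l+1,\end{cases}\qquad\tau_j=\sum_m\langle a_m,y_j\rangle,\qquad z_j=y_j+\tau_jo .$$
Observe that
$$\langle h_m,y_j\rangle=\cos\varphi_j\ \text{ if }k(j)=2m+2,\qquad\langle h_m,y_j\rangle=0\ \text{ otherwise}. \tag{15}$$
Hence every $\langle a_m,y_j\rangle$ is nonnegative, and $\tau_j\ge c_{l+1}$ for $j\in R_l$.

As a function of $j$, each coordinate of $y_j$ first increases and then decreases within $[0,1]$. Since $a_m$ has at most four nonzero coordinates,
$$\tau_0+\sum_j|\tau_j-\tau_{j+1}|\le4\sum_m\|a_m\| .$$
The $e_l'$-components contribute total variation at most $2\sum\rho_l=1/400$. With (13), this proves (a), and also $\tau_j\le1/4$.

To see that $z_j\in C$, write $y_j=\sum\alpha_vv$, using at most three of the vectors in (14) and coefficients $\alpha_v\in[0,1]$. Then
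$$z_j=\sum_v\frac{\alpha_v}4P_C(4v)+\tau_j\Big(o+\frac1{\tau_j}\sum_v\frac{\alpha_v}4\big(4v-P_C(4v)\big)\Big).$$
The point in the large parentheses lies in $C$ by (14). The outer coefficients are nonnegative with sum at most $1$, and $0\in C$. So $z_j\in C$.

(3°) *Linear forms.* For $j\in R_l$, put
$$\ell_j=\begin{cases}b_j,&k(j)=2l,\\ b_j+\cos\varphi_j\,(c_l^{-1}\xi-\zeta_l),&k(j)=2l+1.\end{cases}$$
By (13) and the choice of $\xi$,
$$\langle b_j,w\rangle\le\langle\ell_j,w\rangle+2/\nu_j\qquad\text{for }w\in C,\ \|w\|\le2. \tag{16}$$
We claim that, for $j\in R_l$,
$$\langle\ell_j,z_i\rangle\le0\ \text{ if }i\ge j,\qquad\langle\ell_j,z_i\rangle=0\ \text{ if }i\in R_m,\ m>l. \tag{17}$$
For $k(j)=2l$ this is (10). Let $k(j)=2l+1$ and $i\ge j$. Then $\langle a_m,y_i\rangle=0$ for $m<l$, so
$$\langle\xi,z_i\rangle=\tau_i=c_l\langle h_l+\zeta_l,y_i\rangle .$$
It follows that
$$\langle\ell_j,z_i\rangle=\langle b_j,u_i\rangle+\cos\varphi_j\,\langle h_l,y_i\rangle .$$
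By (15), this is $\sin(\varphi_j-\varphi_i)\le0$ if $k(i)=2l+1$. The two terms cancel if $k(i)=2l+2$, and both vanish if $k(i)>2l+2$. This proves (17).

(4°) *The function.* Fix $l$, and let $\chi(t)=(t^+)^2$. Choose weights $\beta_j>0$, $j\in R_l$, decreasing so rapidly that
$$2\sum_{i\in R_l}\beta_i\,\chi(\langle\ell_i,z_j\rangle)<\beta_j\,\chi(1/\nu_j),\qquad j\in R_l. \tag{18}$$
This is possible because the terms with $i\le j$ vanish by (17).

On any bounded interval about $0$, the function $\chi$ is a uniform limit of polynomials $\int_0^t(t-s)P(s)^2ds$: approximate $\sqrt2\,\mathbf 1_{\{s>0\}}$ in $L^2$ by polynomials $P$. Hence the finitely many strict inequalities (18) remain true when $\chi$ is replaced by a suitable convex polynomial $\chi_l\ge0$ with $\chi_l(0)=0$. Put
$$f_l=\sum_{i\in R_l}\beta_i\,\chi_l(\langle\ell_i,\cdot\rangle),\qquad f=\sum_{l\ge0}\varepsilon_lf_l .$$
By (17), $f_m(z_j)=0$ for $j\in R_l$ and $m<l$. We can therefore choose the numbers $\varepsilon_l>0$ successively so small that
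$$2f(z_j)<\varepsilon_l\beta_j\chi_l(1/\nu_j)\quad(j\in R_l),\qquad\varepsilon_lM_{f_l}(r)\le2^{-l}r^{\omega(r)}\quad(r\ge1). \tag{19}$$
The second requirement can be met because $f_l$ is a polynomial and $\omega$ is unbounded. Thus $f$ is convex, $f\in\mathcal E_\omega$ and $f\ge0=f(0)$.

Take $\lambda_j$ strictly between the two sides of the first inequality in (19). Then (b) holds. If $f(w)\le\lambda_j$, then $\chi_l(\langle\ell_j,w\rangle)<\chi_l(1/\nu_j)$, so $\langle\ell_j,w\rangle<1/\nu_j$. Now (16) gives (c). □

**Theorem 3.2** *Let $C$ be an infinite-dimensional closed convex subset of $H$ with $\operatorname{ri}C\ne\emptyset$, and let $\omega$ be an unbounded gauge. The following are equivalent.*

(i) *For every convex $f\in\mathcal E_\omega$ with $S\ne\emptyset$, every $x_0\in C$ and every admissible $\gamma$, the sequence (3) converges strongly.*

(ii) *The set $C$ has the Kadec property, and $\omega$ satisfies (1).*

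*If (ii) fails, there are a convex $f\in\mathcal E_\omega$ with $S\neq\emptyset$ and a point $x_0\in C$ such that, for all sufficiently small $\gamma>0$, the sequence (3) converges weakly but not strongly.*

*Proof* Theorem 3.1 shows that (ii) implies (i).

Suppose that (ii) fails. Take $f$ from Proposition 3.4 or 3.5, and let $x_0=z_{J_0}$. It is enough to work on the normalized set, since (3) is preserved when $C$ is replaced by $q+\rho C$ and $f$ by $\rho^2f((\cdot-q)/\rho)$.

Let $L>0$ bound $\|\nabla^2f\|$ on the ball of radius $4$. If $\|w\|\le2$, then $w-\nabla f(w)/L$ lies in that ball, because $\nabla f(0)=0$. Hence
$$0\le f\big(w-\nabla f(w)/L\big)\le f(w)-\|\nabla f(w)\|^2/(2L),$$
that is,
$$\|\nabla f(w)\|^2\le2Lf(w),\qquad\|w\|\le2. \tag{20}$$
Let $0<\gamma\le1/(4L)$; such a step is admissible. If $\|x_n\|\le2$, $z\in C$ and $2f(z)\le f(x_n)$, then
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\gamma\big(f(x_n)-f(z)\big)+2\gamma^2Lf(x_n)\le\|x_n-z\|^2-\tfrac\gamma2f(x_n).$$
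With $z=0$, this shows inductively that $\|x_n\|\le2$, and that $\sum f(x_n)<\infty$. So $\{x_n\}$ is $f$-descending. It converges weakly by Proposition 3.1, and not strongly by Proposition 3.3. □

**Corollary 3.1** *Let $H$ be infinite-dimensional. Consider (3) for convex entire functions $f$ with $S\ne\emptyset$, and with an admissible step.*

(i) *If $C$ is a closed ball or a closed affine subspace and $\log M_f(r)=O((\log r)^4)$, the convergence is strong.*

(ii) *For every $\beta>4$ and every infinite-dimensional $C$ with $\operatorname{ri}C\ne\emptyset$, strong convergence fails for some $f$ with $M_f(r)=O(\exp((\log r)^\beta))$.*

(iii) *If $C$ is a half-space and $\omega$ is any unbounded gauge, strong convergence fails for some $f\in\mathcal E_\omega$.*

*Proof* For (i), apply Theorem 3.1 with $\omega(r)=1+K(\log r)^3$ and $K$ large. For (ii), apply Theorem 3.2 with $\omega(r)=\max\{1,(\log r)^{\beta-1}\}$. For (iii), recall that a half-space lacks the Kadec property. □

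When $C$ is bounded, the gradients in these examples are inverse strongly monotone on all of $C$. The examples then belong to the class of problems for which the regularized schemes of [11] were designed.

## 4 Application to the split feasibility problem

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets. The split feasibility problem [2] asks for
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{21}$$
The CQ algorithm [3] is
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad0<\gamma<2/\|A\|^2. \tag{22}$$
It is algorithm (3) for the function $F(x)=\frac12\operatorname{dist}(Ax,Q)^2$, whose gradient is $1/\|A\|^2$-ism on $H_1$ [3, 11].

We call $Q$ an *$\omega$-set* if $Q=\{y:g(y)\le0\}$, where $g\in\mathcal E_\omega$ is convex and $g(y_0)<0$ for some $y_0\in H_2$.

**Theorem 4.1** *Let $C\subset H_1$ be an infinite-dimensional closed convex set with $\operatorname{ri}C\ne\emptyset$, and let $\omega$ be an unbounded gauge. The following are equivalent.*

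(i) *For every $H_2$, every $A$ and every $\omega$-set $Q$ such that (21) is consistent, all sequences (22) with $x_0\in C$ converge strongly.*

(ii) *The set $C$ has the Kadec property, and $\omega$ satisfies (1).*

*Proof* Assume (ii), and let $S$ be the solution set of (21). The distances $\|x_n-z\|$ are nonincreasing for all $z\in S$, and $x_n\rightharpoonup x^*\in S$. By the Kadec property, we may assume that $x^*\in\operatorname{ri}C$.

If $g(Ax)<0$ for some $x\in C$, then $S$ has an interior point relative to $C+V$. Lemma 2.2, applied in that affine space, gives strong convergence.

Otherwise $g\circ A\ge0$ on $C$. For $g(y)\ge0$, convexity along the segment from $y$ to $y_0$ gives
$$\operatorname{dist}(y,Q)\le\frac{\|y-y_0\|}{|g(y_0)|}\,g(y).$$
Conversely, $g(y)\le K\operatorname{dist}(y,Q)$ on each bounded set, because $g$ is Lipschitz on bounded sets. Hence $F$ is comparable to $G=(g\circ A)^2$ on bounded subsets of $C$. For large $r$,
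$$M_G(r)\le M_g(r^2)^2=O\big(r^{4\omega(r^2)}\big),$$
and the gauge $4\omega(r^2)$ satisfies (1). Proposition 3.2 gives strong convergence.

Now suppose that (ii) fails. Take $f$ from Proposition 3.4 or 3.5, let $x_0=z_{J_0}$, and take $L$ as in (20). Put
$$H_2=H_1\times\mathbb R,\qquad Ax=(x,0),\qquad g(x,t)=\varepsilon f(x)-t,\qquad\gamma=1,$$
where $\varepsilon>0$ satisfies $\varepsilon^2\sup_{\|w\|\le2}f(w)\le1/(4L)$. Then $Q$ is an $\omega$-set and $0$ solves (21). We may again work on the normalized set, since (22) is preserved when $C$ and $Q$ are replaced by $q+\rho C$ and $Aq+\rho Q$.

The iteration reads $x_{n+1}=P_Cp_n$, where $p_n$ minimizes $\|w-x_n\|^2+\varepsilon^2f(w)^2$ over $w\in H_1$. Thus
$$f(p_n)\le f(x_n),\qquad x_n-p_n=\mu_n\nabla f(p_n),\qquad\mu_n=\varepsilon^2f(p_n).$$
Suppose that $\|x_n\|\le2$. Then $\mu_n\le1/(4L)$, and the monotonicity of $\nabla f$ gives $\|x_n-p_n\|\le\mu_n\|\nabla f(x_n)\|$. By convexity and (20),
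$$f(p_n)\ge f(x_n)-\mu_n\|\nabla f(x_n)\|^2\ge\tfrac12f(x_n).$$
For $z\in C$,
$$\|x_{n+1}-z\|^2\le\|p_n-z\|^2\le\|x_n-z\|^2-2\mu_n\big(f(p_n)-f(z)\big).$$
This proves (9). With $z=0$, it shows inductively that $\|x_n\|\le2$, and that $\sum f(p_n)^2<\infty$, so $f(x_n)\to0$. Hence $\{x_n\}$ is $f$-descending, and by Proposition 3.3 it does not converge strongly. □
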